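# Tree Optimal Transport by One-Dimensional Greedy Matching: Height-Free Embeddings and Optimal Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Houry, Bao, Zhao and Yamada (2024) proved that the leaves of a tree can be placed on a line so that greedy matching solves tree optimal transport. The number of bits in their coordinates grows linearly with the height of the tree. We determine how much precision this reduction needs. We first characterize all exact placements and find the narrowest one for every tree. We then remove the height. Any weighted tree with $N$ leaves has a random placement with $O(q\log N)$-bit coordinates on which greedy matching is, with probability $2/3$, a $(1+O(\log s/\log q))$-approximation for any given measures on $s$ points. Finally, we prove that no random placement with $B$-bit coordinates guarantees a ratio $o(\log s/\log B)$. The optimal ratio is therefore $\Theta(1+\log s/\log B)$ once $B\ge(\log N)^{1+\Omega(1)}$.

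## 1 INTRODUCTION

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. In document retrieval, many such problems share a vocabulary of $N$ points, while each involves only $s\ll N$ of them. A common strategy is to preprocess the vocabulary into a tree. Flowtree (Backurs et al., 2020) computes an optimal plan on a quadtree and evaluates it in the original metric. Chen et al. (2022) proved an $\tilde O(\log s)$ ratio for this method on multisets in $\ell_1$, and Teshigawara et al. (2026) developed a version for kd-trees.

Houry et al. (2024, Proposition 4) replaced the tree by a line: they map the leaves to real numbers so that matching the closest available points first gives an optimal tree plan. Their aim was to make the computation independent of the tree height $h$. However, as they remark in their Section B.1, their coordinates are only bounded by $(2k-1)^h$, where $k$ is the maximum degree. The height thus returns through the length of the numbers, which can reach $\Theta(N)$ bits.

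In this work, we show that this cost is unavoidable for exact reductions and disappears for approximate ones. Our contributions are the following:

- We prove a converse of the theorem of Houry et al. and compute the smallest coordinate range of an exact reduction for every tree. It takes $\Theta(h+\log N)$ bits (Section 3).
- We give a randomized reduction whose precision and accuracy are independent of the height, the degrees, the edge weights and the masses. It has ratio $O(\log s)$ with $O(\log N)$ bits, and ratio $1+\varepsilon$ with $s^{O(1/\varepsilon)}\log N$ bits (Section 4.1).
- We prove a lower bound for all maps to the line, including those that respect neither the order nor the hierarchy of the leaves. It matches our ratio up to a constant factor whenever $(\log N)^{1+\Omega(1)}$ bits are available (Section 4.2).

The closest earlier results concern shallow trees. Bansal et al. (2011, Theorem 8) reduce a hierarchically well-separated tree to depth $O(\log N)$ with constant distortion, which requires geometrically decreasing edge weights. Dinitz et al. (2008) prove a tight tradeoff, similar in shape to ours, between the depth and the total weight of a spanning tree. Their lower bound concerns one fixed graph, whereas the edges used by greedy matching change with the input. Reingold and Tarjan (1981) and Frieze et al. (1990) bound the cost of greedy matching when it is run on the true distance. Our lower bound allows that distance to be redesigned freely on the line.

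## 2 BACKGROUND

### 2.1 Tree Wasserstein Distances

Let $\mathcal T$ be a tree with vertex set $\mathcal V$, leaf set $\mathcal X$, positive edge weights $w$ and path metric $d$. Let $N=|\mathcal X|\ge3$. We suppress the vertices of degree two, which leaves $d$ unchanged on $\mathcal X$ and gives $|\mathcal V|\le2N$. We write $h$ for the smallest height of $\mathcal T$ over all choices of an internal root. In a rooted tree, the *clade* of a vertex is the set of leaves below it.

**Definition 1** (Tree Wasserstein distance). *For probability measures $\mu,\nu$ on $\mathcal X$, let $W(\mu,\nu)=\min_\Pi\langle d,\Pi\rangle$, where $\Pi$ ranges over the couplings of $\mu$ and $\nu$. The pair $(\mu,\nu)$ is* $s$-sparse *if $|\mathrm{Supp}(\mu)|+|\mathrm{Supp}(\nu)|\le s$.*

### 2.2 Greedy Matching on a Line

**Definition 2** (Layout). *A* layout *is an injective map $f:\mathcal X\to\mathbb Z$. Its* width *is $\max f-\min f+1$. For an integer $B$, it is a* $B$-bit layout *if its width is at most $2^B$. We set $d_f(x,y)=|f(x)-f(y)|$.*

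The greedy algorithm (Houry et al., 2024, Algorithm 1) scans $\mathrm{Supp}(\mu)\times\mathrm{Supp}(\nu)$ in nondecreasing order of $d_f$. At each pair, it transports as much of the remaining mass as possible. Ties are broken arbitrarily.

**Definition 3** (Greedy cost). *$G_f(\mu,\nu)$ is the largest value of $\langle d,\Pi\rangle$ among the plans $\Pi$ that the greedy algorithm can output. The layout is* exact *if $G_f(\mu,\nu)=W(\mu,\nu)$ for all $\mu,\nu$.*

We always have $G_f\ge W$. The theorem of Houry et al. says that every tree has an exact layout.

## 3 CHARACTERIZATION OF EXACT REDUCTIONS

Call a set $A\subset\mathcal X$ *isolated* if the diameter of $f(A)$ is strictly smaller than the distance from $f(A)$ to $f(\mathcal X\setminus A)$. In a rooted tree, set $R(v)=1$ at the leaves. If the children of $v$ have values $R_1\le\dots\le R_k$, set

$$R(v)=R_1+\sum_{i=2}^k(2R_i-1).$$

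The following statement is the construction of Houry et al. with the children sorted by width. All proofs are in Appendix A.

**Proposition 1.** *Every rooted tree with $N$ leaves and height $H$ has a layout of width $R(\mathrm{root})\le N2^H$ in which all clades are isolated. In any layout with isolated clades, every greedy plan is optimal for all nonnegative edge weights.*

Our first result shows that there is no other way to be exact, and that sorting the children and choosing the root well is optimal.

**Theorem 1.** *A layout of $\mathcal T$ is exact if and only if, for some choice of an internal root, all clades are isolated. The smallest width $R^*$ of an exact layout is the minimum of $R(\mathrm{root})$ over these choices, and*

$$\max(N,2^h)\le R^*\le N2^h.$$

For instance, a caterpillar (a path with one leaf attached to each vertex) needs about $N/2$ bits per coordinate.

## 4 HEIGHT-FREE REDUCTIONS FOR TREE OPTIMAL TRANSPORT

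### 4.1 Method: Random Shallow Layouts

Algorithm 1 replaces $\mathcal T$ by a shallow random tree $\mathcal S$ and lays out $\mathcal S$ exactly. It cuts $\mathcal T$ into nested cells at scales separated by a factor $q$. The tree structure among the subcells of a cell is retained, which is what allows a ratio close to one.

Random shifts and random scales are classical tools (Klein et al., 1993; Fakcharoenphol et al., 2004). Following the largest subcell is the heavy-child idea also used by Bansal et al. (2011). Restricting the analysis to a range of scales depending on $s$ appears in Backurs and Indyk (2014) and Backurs et al. (2020).

> **Algorithm 1: Random shallow layout.**
>
> **Input:** a weighted tree $\mathcal T$ and an integer $q\ge2$. **Output:** a layout $f$.
>
> 1. Root $\mathcal T$ at an internal vertex, and let $\delta(v)$ be the distance from $v$ to the root. Fix an integer $J$ with $w_{\min}q^{J-1}>\max\delta$.
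> 2. Draw $U$ uniformly in $[0,1)$ and set $r_j=w_{\min}q^{j-U}$ for $0\le j\le J$. Draw $\theta$ uniformly in $[0,r_J)$.
> 3. Label each vertex by $\lambda_j(v)=\lfloor(\delta(v)+\theta)/r_j\rfloor$. The *$j$-cells* are the components left after deleting the edges whose endpoints have different values of $\lambda_j$. The only $(J+1)$-cell is $\mathcal V$.
> 4. Each $0$-cell is a single vertex, which is its *leader*. The leader $\ell(C)$ of a $(j+1)$-cell $C$ is the leader of a $j$-cell in $C$ with the most vertices.
> 5. Start $\mathcal S$ with vertex set $\mathcal V$ and no edges. For each $j\le J$ and each $j$-cell $D$, add a new node $[D]$ joined to $\ell(D)$. Join $[D]$ to $[D']$ when the $j$-cells $D,D'$ are adjacent in $\mathcal T$ and lie in the same $(j+1)$-cell.
> 6. Root $\mathcal S$ at $\ell(\mathcal V)$. Represent each $x\in\mathcal X$ by a new leaf attached to $x$, and delete the nodes with no such leaf below them. Return the layout of Proposition 1.

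**Theorem 2.** *Algorithm 1 always returns a layout of width at most $(2N)^{2q+1}$. For any fixed $\mu,\nu$:*

1. *If $(\mu,\nu)$ is $s$-sparse and $0<\eta<1$, then with probability at least $1-\eta$,*
$$G_f(\mu,\nu)\le\left(1+\frac{24\ln(2es/\eta)}{\eta\ln q}\right)W(\mu,\nu).$$
2. *If all masses are multiples of $1/m$, $0<\varepsilon\le1$ and $q\ge(72m/\varepsilon)^6$, then $G_f(\mu,\nu)\le(1+\varepsilon)W(\mu,\nu)$ with probability at least $2/3$.*

The second part covers two documents of $m$ words each, for which $\mathrm{poly}(m/\varepsilon)\log N$ bits suffice on any tree. The layout does not depend on $\mu$ or $\nu$. Since greedy plans are feasible, keeping the cheapest plan over several independent layouts makes the failure probability exponentially small.

### 4.2 Optimality

Theorem 1 says nothing about approximate layouts, which need not come from any tree. They could interleave distant parts of $\mathcal T$, or imitate a deep tree by gaps that increase very slowly. The next result covers all such layouts.

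**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $4\le s\le N$, some weighted tree with $N$ leaves has the following property. If a random $B$-bit layout satisfies*

$$\mathbb P\big[G_f(\mu,\nu)\le\alpha W(\mu,\nu)\big]\ge2/3$$

*for every $s$-sparse pair of uniform measures, then $\alpha\ge c\log s/\log B$.*

The proof uses a random set of sites, colored alternately. Adding or removing one site reverses all colors to its right, and the greedy matching must pass this change of parity along an alternating path. This obstruction is inspired by Holroyd et al. (2009, Theorem 3). The main step is to show that, with few bits, the path must use edges from many different ranges of length.

Let $\alpha(N,B,s)$ be the best ratio that random $B$-bit layouts can guarantee on every tree with $N$ leaves, with probability $2/3$ for each $s$-sparse pair. Taking $\eta=1/3$ and $q=\lfloor(B/\log_2(2N)-1)/2\rfloor$ in Theorem 2 gives the following.

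**Corollary 1.** *For $4\le s\le N$ and $B\ge5\log_2(2N)$,*

$$\max\left(1,\ c\,\frac{\log s}{\log B}\right)\le\alpha(N,B,s)\le1+O\!\left(\frac{\log s}{\log\big(B/\log_2(2N)\big)}\right).$$

*If also $B\ge(\log_2(2N))^{1+\xi}$ for a fixed $\xi>0$, then $\alpha(N,B,s)=\Theta(1+\log s/\log B)$.*

## 5 CONCLUSION

An exact reduction from tree OT to one-dimensional greedy matching needs $\Theta(h+\log N)$ bits. A randomized approximate reduction needs no dependence on the height, and its accuracy is governed by $\log s/\log B$. These results concern the reduction itself; we do not claim a faster algorithm than exact solvers that work directly on the tree.

Two gaps remain. For $B=\Theta(\log N)$, our bounds differ by a factor of up to $O(\log\log N)$. Also, Theorem 3 bounds the ratio only up to a constant factor, so it does not determine how fast the ratio can approach one.

## A PROOFS

### A.1 Exact Reductions

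*Proof of Proposition 1.* Lay out the children of $v$ recursively, and place them from left to right in the order $R_1\le\dots\le R_k$. Leave a distance $R_i$ between child $i-1$ and child $i$. The resulting width is

$$1+\sum_{i\ge1}(R_i-1)+\sum_{i\ge2}R_i=R(v).\tag{1}$$

Each gap exceeds the diameters of both adjacent children. A child's diameter is also at most that of its parent, so all clades are isolated. Since $R(v)\le2\sum_iR_i$, induction gives $R(\mathrm{root})\le N2^H$.

A greedy plan cannot move mass both into and out of an isolated set $A$. Indeed, suppose that $\Pi_{xy'}>0$ and $\Pi_{x'y}>0$, with $x,y\in A$ and $x',y'\notin A$. The pair $(x,y)$ is scanned before both of these pairs, and it exhausts the supply of $x$ or the demand of $y$. This is a contradiction.

Let $A_e$ be the clade below an edge $e$. Every coupling satisfies

$$\langle d,\Pi\rangle=\sum_ew_e\big(\Pi(A_e\times A_e^c)+\Pi(A_e^c\times A_e)\big)\ge\sum_ew_e\,|\mu(A_e)-\nu(A_e)|.\tag{2}$$

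Greedy plans attain equality, so they are optimal. □

*Proof of Theorem 1.* Sufficiency is Proposition 1. That proposition also shows that the right side of (2) equals $W$. Since the weights are positive, a plan that crosses some edge in both directions is not optimal.

Let $f$ be exact. We first show that each edge has an isolated side. Let $A,A^c$ be the two sides, and let $u\in A$ and $v\in A^c$ realize the distance $\gamma$ between their images. Suppose that neither side is isolated.

Then some $a\in A$ has $d_f(a,u)\ge\gamma$. Indeed, either $A$ has a point beyond $v$, or $f(u)$ is an extreme point of $f(A)$, whose diameter is at least $\gamma$. Likewise, some $b\in A^c$ has $d_f(b,v)\ge\gamma$. Take $\mu$ uniform on $\{u,b\}$ and $\nu$ uniform on $\{a,v\}$. The greedy algorithm may choose $(u,v)$ first, and must then use $(b,a)$. This plan crosses the edge in both directions, a contradiction.

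Orient each edge away from an isolated side, choosing the singleton side for edges at leaves. Suppose that a vertex has two outgoing edges, and let $A,A'$ be the corresponding isolated sides. The vertex has degree at least three, so there are leaves $x\in A\setminus A'$, $y\in A\cap A'$ and $z\in A'\setminus A$. Isolation of $A$ gives $d_f(x,y)<d_f(y,z)$, and isolation of $A'$ gives the reverse inequality.

Thus all out-degrees are at most one. As there are $|\mathcal V|-1$ edges, exactly one vertex has out-degree zero. It is internal and all edges point toward it. With this vertex as root, all clades are isolated.

We next show by induction that the clade of $v$ has width at least $R(v)$. The clades of its children are isolated, so they occupy disjoint intervals. The distance between two consecutive children is at least the width of either one. Charge each gap to the adjacent child on the side away from the child with value $R_1$. Every other child is charged once, so the width is at least (1). Together with Proposition 1, this determines $R^*$ and gives $R^*\le N2^h$.

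Finally, each internal vertex has $k\ge2$ children, so $R(v)\ge2R_k$ and $R^*\ge2^h$. Injectivity gives $R^*\ge N$. □

### A.2 Approximation Bounds for Random Shallow Layouts

We begin with some properties of the cells. They are nested, because $\lambda_{j+1}=\lfloor\lambda_j/q\rfloor$ for $j<J$. The $0$-cells are singletons, because $r_0\le w_{\min}$. Each cell $C$ has a unique highest vertex $\mathrm{top}(C)$. For $j\le J$, the values of $\delta$ in a $j$-cell differ by less than $r_j$.

In a $(j+1)$-cell $C$, the label $\lambda_j$ takes at most $q$ values; for $j=J$ this holds because $\lambda_J\in\{0,1\}$. Contracting the $j$-cells of $C$ gives a rooted tree $\mathcal Q_C$. Labels strictly increase downward in $\mathcal Q_C$, so its height is at most $q-1$.

Locate each node $[D]$ at $\mathrm{top}(D)$, and each vertex of $\mathcal V$ at itself. Give each edge of $\mathcal S$ the $d$-distance between the locations of its endpoints. The edges added in step 6 have length zero. By the triangle inequality, $d\le d_{\mathcal S}$.

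For $x\ne y$, let $j(x,y)\le J$ be the largest level at which $x$ and $y$ lie in different cells, and let $r(x,y)=r_{j(x,y)}$.

**Lemma A.** *After step 6, $\mathcal S$ is a tree of height at most $2q\log_2(2N)+1$. For distinct $x,y\in\mathcal X$,*

$$d_{\mathcal S}(x,y)\le d(x,y)+12\,r(x,y).$$

*Proof.* The part of $\mathcal S$ built inside a cell $C$ consists of a copy of $\mathcal Q_C$, to which the part built inside each subcell is attached by one edge. By induction it is a tree, and the leaders of two subcells are at most $2q$ edges apart. A subcell whose leader is not $\ell(C)$ has at most $|C|/2$ vertices. By induction again, each $v\in C$ is at most $2q\log_2|C|$ edges from $\ell(C)$. This proves the height bound.

Let $E$ be a subcell equal to $D$ or above $D$ in $\mathcal Q_C$. The locations along the path from $\ell(D)$ to $[E]$ move monotonically upward in $\mathcal T$. Hence

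$$d_{\mathcal S}(\ell(D),[E])=\delta(\ell(D))-\delta(\mathrm{top}(E)).\tag{3}$$

Take $E$ to be the root of $\mathcal Q_C$. Then (3) shows that, in an $i$-cell with $1\le i\le J$, the leaders of any two subcells are at $\mathcal S$-distance at most $2r_i$. For a vertex $v$ of a $j$-cell $D$ with $j\le J$, it follows that

$$d_{\mathcal S}(v,\ell(D))\le\sum_{i\le j}2r_i\le4r_j.$$

Now let $j=j(x,y)$, and let $z$ be the lowest common ancestor of $x$ and $y$. By connectedness, the $(j+1)$-cell containing $x$ and $y$ also contains $z$. Let $D$ and $E$ be the $j$-cells of $x$ and $z$. By (3),

$$d_{\mathcal S}(x,[E])\le4r_j+(\delta(x)+r_j)-(\delta(z)-r_j)=d(x,z)+6r_j.$$

Adding the same bound for $y$ proves the lemma. □

*Proof of Theorem 2.* By Lemma A and Proposition 1, the width is at most $N2^{2q\log_2(2N)+1}=(2N)^{2q+1}$.

Fix an optimal plan $\Pi^*$ for $d$ that is a vertex of the transportation polytope. Its support is a forest, so it has fewer than $s$ nonzero entries. Every greedy plan is optimal for $d_{\mathcal S}$, and $d\le d_{\mathcal S}$. Therefore

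$$G_f\le\langle d_{\mathcal S},\Pi^*\rangle\le W+12\sum_{x\ne y}\Pi^*_{xy}\,r(x,y).\tag{4}$$

This settles the case $W=0$, so assume $W>0$.

Given $U$, the shift $\theta$ is uniform modulo each $r_j$. An edge $e$ is thus deleted at level $j$ with probability at most $w_e/r_j$, and

$$\mathbb P[\,j(x,y)\ge j\mid U\,]\le\min\big(1,\ d(x,y)/r_j\big).\tag{5}$$

Moreover, $\log_q(r_j/w_{\min})$ is uniform on $(j-1,j]$. For every measurable $\phi\ge0$, this gives

$$\mathbb E\sum_j\phi(r_j)\le\frac1{\ln q}\int_0^\infty\phi(r)\,\frac{dr}r.\tag{6}$$

*Part 1.* Set $A=2s/\eta$. Apply (5) at the first level with $r_j>A\,d(x,y)$, if there is one. It shows that $r(x,y)>A\,d(x,y)$ has probability at most $1/A$. With probability at least $1-\eta/2$, this happens for no pair in the support of $\Pi^*$. By (5) and (6),

$$\mathbb E\big[r(x,y)\,\mathbf 1_{r(x,y)\le A\,d(x,y)}\big]\le\frac1{\ln q}\int_0^{A\,d(x,y)}\min(r,d(x,y))\,\frac{dr}r=\frac{1+\ln A}{\ln q}\,d(x,y).$$

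By Markov's inequality, the sum in (4), truncated in this way, is at most $2(1+\ln A)W/(\eta\ln q)$ with probability at least $1-\eta/2$. The two events together give the claim.

*Part 2.* The entries of the vertex $\Pi^*$ are multiples of $1/m$. The distances of the pairs in its support therefore sum to at most $mW$. By (5), the probability that one of these pairs has $r(x,y)>6mW$ is at most $1/6$. By (6), the probability that some $r_j$ lies in $(\varepsilon W/12,\,6mW]$ is at most $\ln(72m/\varepsilon)/\ln q\le1/6$. Outside these two events, every pair contributing to (4) has $r(x,y)\le\varepsilon W/12$. □

### A.3 Lower Bound for Arbitrary Layouts

This section proves Theorem 3.

**The instances.** Set $n=s$. Take a path with $n$ vertices and unit edges, and attach leaf $i$ to its $i$-th vertex by an edge of length $1/2$. Attach $N-n$ unused leaves to the first vertex, and suppress the vertices of degree two. We call the elements of $[n]=\{1,\dots,n\}$ *sites*. Distinct sites satisfy $d(i,j)=|i-j|+1$.

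A *configuration* is a set $Z\subset[n]$ of even size, colored alternately red and blue from left to right. If nonempty, it defines uniform measures on its red points and on its blue points. Matching consecutive points has total $d$-length at most $2n$.

For each layout, fix a total order $\prec$ on unordered pairs of sites that refines the order given by $d_f$. Let $M(Z)$ be the greedy red–blue perfect matching for $\prec$. The *span* of an edge $\{x,y\}$ is the closed real interval between $x$ and $y$, and its *length* is $|x-y|$. Let $\mathrm{cost}(Z)$ be the total length of $M(Z)$.

Call $Z$ *cheap* if $\mathrm{cost}(Z)\le2\alpha n$. The empty configuration is cheap, and so is any configuration with $G_f\le\alpha W$. By averaging, we can fix one $B$-bit layout $f$ for which a uniformly random configuration is cheap with probability at least $2/3$.

**Parameters.** We have $\alpha\ge1$ and $B\ge\log_2n$. By decreasing $c$, we may assume that $\log n/\log B$, and hence $B$, exceeds any prescribed constant. We may also assume $2\alpha\le B$, since otherwise the conclusion is immediate. All asymptotic notation below refers to $B\to\infty$, uniformly in the other quantities. Set

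$$g=20B,\qquad K=B^3,\qquad D=B^5,\qquad\tau=B^{-6}.$$

The *thresholds* are the numbers $t=(1+\tau)^i$ with $0\le i<B^7$. The corresponding *slots* $[t,(1+\tau)t)$ cover $[1,2^B)$, and thus all nonzero values of $d_f$.

The *load* of a site is the number of edges of $M(Z)$ whose spans contain it. The loads sum to at most $2\,\mathrm{cost}(Z)$, so

$$\text{a cheap configuration has at most }2n/B^2\text{ sites of load greater than }K.\tag{7}$$

Let $L_t(Z)$ be the set of points of $Z$ whose edge in $M(Z)$ has $d_f\ge t$. Two points of $L_t(Z)$ with opposite colors have $d_f\ge t$, since otherwise the greedy algorithm would have matched them to each other.

We first bound the effect of modifying a configuration.

**Lemma B.** *Let $Y\subset[n]$ have even size, let $Z'=Z\triangle Y$, and let $H=M(Z)\triangle M(Z')$. Call an edge of $H$* special *if its span meets $Y$. Every other edge of $H$ joins opposite colors in both configurations, and is adjacent in $H$ to a $\prec$-earlier edge. If there are $k$ special edges, then for every $t$,*

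$$|L_t(Z)\triangle L_t(Z')|\le|Y|+2k.$$

*Proof.* By symmetry, consider a non-special edge $e\in M(Z)\setminus M(Z')$. The configurations agree as sets on its span, so its endpoints also belong to $Z'$ and have opposite colors there. The greedy algorithm on $Z'$ rejected $e$, so it had already matched an endpoint of $e$ by an earlier edge. That edge is not in $M(Z)$, and hence lies in $H$.

Now keep only the edges of $H$ with $d_f<t$. This subgraph has maximum degree at most two. The earliest edge of each nontrivial component is special, so at most $2k$ vertices have degree one. Every point of $L_t(Z)\triangle L_t(Z')$ outside $Y$ is such a vertex. □

For a threshold $t$, a *$t$-chain* of $Z$ is a path on distinct points of $L_t(Z)$ whose edges join opposite colors and have $d_f<(1+\tau)t$. Its *hull* is the smallest interval containing its image under $f$. Inside a hull, the layout determines the relative colors of nearby points.

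**Lemma C.** *Suppose that $Z$ has a $t$-chain with hull $Q$. Let $x,y\in L_t(Z)$ have images in $Q$, with at most $D$ images of points of $L_t(Z)$ strictly between them. Then $x$ and $y$ have opposite colors if and only if $\lfloor d_f(x,y)/t\rfloor$ is odd.*

*Proof.* List $L_t(Z)\cap f^{-1}(Q)$ in order of $f$. Every gap between consecutive images lies between the images of the endpoints of some chain edge. A gap at which the color changes therefore has size in $[t,(1+\tau)t)$.

Each chain edge covers exactly one such gap, and less than $\tau t$ outside it. Hence every gap within a maximal monochromatic run lies within $\tau t$ of an end of that run. Each run thus has diameter at most $2\tau t$.

If the color changes $k\le D+1$ times between $x$ and $y$, then

$$kt\le d_f(x,y)\le k(1+\tau)t+2(k+1)\tau t<(k+1)t,$$

because $(3D+5)\tau<1$. So $k=\lfloor d_f(x,y)/t\rfloor$. □

A *window of step $b$* is a progression of sites $v_i=v_0+ib$, for $0\le i\le g$. Its *blocks* are the $g$ open intervals $(v_{i-1},v_i)$. It is *quiet* for $Z$ if every $v_i$ has load at most $K$. Call $Z$ *regular* if, for every quiet window and every chain, fewer than $g/2$ blocks contain more than $D$ points of the chain.

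**Lemma D.** *A uniformly random configuration is regular with probability $1-o(1)$.*

*Proof.* Fix a window, a threshold $t$, and an interval $Q$ with endpoints in $f([n])$. Let $\mathcal F$ be the set of configurations for which this window is quiet and some $t$-chain with hull $Q$ has more than $D$ points in each of at least $g/2$ blocks.

Partition all configurations into classes $\{Z\triangle Y\}$, where $Y$ ranges over the even subsets of $\{v_0,\dots,v_g\}$. Passing from $Z$ to $Z\triangle Y$ reverses the colors in block $i$ exactly when $|Y\cap\{v_0,\dots,v_{i-1}\}|$ is odd. The $2^g$ members of a class thus correspond bijectively to the sets of reversed blocks.

Fix $Z\in\mathcal F$, and suppose that $Z'=Z\triangle Y$ is also in $\mathcal F$. The window is quiet for both, so there are at most $2(g+1)K$ special edges. By Lemma B,

$$|L_t(Z)\triangle L_t(Z')|\le(g+1)(4K+1)\le D.\tag{8}$$

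Let $\Lambda=L_t(Z)\cap L_t(Z')\cap f^{-1}(Q)$, ordered by $f$. By (8), Lemma C applies in both configurations to each pair of consecutive points of $\Lambda$. The two colorings of $\Lambda$ are therefore equal everywhere or opposite everywhere.

By (8) again, each block containing more than $D$ points of the chain of $Z$ meets $\Lambda$. So these blocks, of which there are at least $g/2$, are all reversed or all unchanged. At most $2^{1+g/2}$ members of the class satisfy this condition. Hence $\mathbb P(\mathcal F)\le2^{1-g/2}=2^{1-10B}$.

There are at most $n^4B^7\le2^{4B}B^7$ choices of the window, $t$ and $Q$. A union bound concludes. □

We can now charge a cost of order $n$ to each range of edge lengths. For a union of intervals, $|\cdot|$ denotes Lebesgue measure.

**Lemma E.** *Let $\rho$ be a positive integer with $B^{22}\rho\le n$. Let $\Gamma(Z)$ be the union of the spans of the edges of $M(Z)$ with length in $[\rho,B^{22}\rho)$. Then*

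$$\mathbb E\big[\mathbf 1_{Z\text{ cheap}}\,|\Gamma(Z)|\big]\ge n/25.$$

*Proof.* Set $b=B^6\rho$ and $\Delta=B^{20}\rho$. Draw $u$ uniformly in $[n-1]$, independently of $Z$. Let $Z'=Z\triangle\{u,n\}$ and $I=[u-\Delta,u+\Delta]$. The pairs $(Z,u)$ and $(Z',u)$ have the same law. We claim that the following hold together with probability at least $1/3-o(1)$:

1. $Z$ and $Z'$ are cheap.
2. $Z$ is regular and $I\subset[1,n-1]$.
3. The load of $u$ is at most $K$ in both configurations.
4. No edge of $M(Z)\cup M(Z')$ of length at least $B^2\Delta$ has an endpoint in $I$.
5. At most $\Delta/\sqrt B$ windows of step $b$ inside $I$ fail to be quiet for $Z$.

Property 1 has probability at least $1/3$. For each other property, the probability that it fails while property 1 holds is $o(1)$:

- For property 2, use Lemma D and $\Delta\le n/B^2$.
- For property 3, use (7).
- For property 4, a cheap configuration has at most $n/(B\Delta)$ such edges. Each has an endpoint in $I$ with probability $O(\Delta/n)$.
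- For property 5, (7) leaves $O(n/B)$ non-quiet windows of step $b$. The expected number inside $I$ is $O(\Delta/B)$, and Markov's inequality applies.

Assume properties 1–5. In $H=M(Z)\triangle M(Z')$, only $u$ and $n$ have degree one, so $H$ contains a path $P$ from $u$ to $n$. At most $2K+1$ edges are special. By Lemma B, every local minimum of $\prec$ along $P$ is special. Thus $P$ splits into $O(K)$ subpaths that are monotone for $\prec$, and on each of them the slot changes fewer than $B^7$ times.

*Mark* an edge of $P$ if it is special or adjacent to an edge in a different slot. There are $O(B^{10})$ marked edges, including the two end edges of $P$.

Every unmarked subpath is a chain of $Z$. Indeed, its edges lie in one slot, with threshold $t$ say, and they join opposite colors by Lemma B. Each of its vertices has two incident edges in $H$, both in that slot. One of them belongs to $M(Z)$, so the vertex lies in $L_t(Z)$.

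Follow $P$ from $u$ until it first leaves the interior of $I$, and call this initial path $P_0$. Its spans cover an interval $I'$ equal to $[u-\Delta,u]$ or $[u,u+\Delta]$. By property 4, all its edges are shorter than $B^2\Delta=B^{22}\rho$. The path $P_0$ consists of $O(B^{10})$ *pieces*, each a marked edge or a chain. The spans of the edges of a piece form an interval, which we call the span of the piece.

There are $\Delta-gb+1$ windows of step $b$ inside $I'$. Discard those that are not quiet, and those for which $[v_0,v_g]$ contains an endpoint of the span of a piece. This removes at most $\Delta/\sqrt B+O(B^{10}gb)=o(\Delta)$ windows. Each remaining window lies in the span of a single piece, and there are two cases.

- If the piece is an edge, its length is at least $gb\ge\rho$. Then $[v_0,v_g]\subset\Gamma(Z)\cup\Gamma(Z')$.
- If the piece is a chain, regularity gives more than $g/2$ blocks with at most $D$ chain points each. In such a block, all real points outside a set of measure $2\rho(D+1)=o(b)$ are at distance at least $\rho$ from every chain point. Each of these real points lies in the span of a chain edge, whose length must be at least $\rho$.

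In both cases, $\Gamma(Z)\cup\Gamma(Z')$ covers at least a fraction $1/2-o(1)$ of $[v_0,v_g]$. There remain $(1-o(1))\Delta$ windows, each of length $gb$, and almost every real point lies in at most $gb$ of them. Hence

$$|\Gamma(Z)\cap I|+|\Gamma(Z')\cap I|\ge(1/2-o(1))\Delta.$$

Take expectations and use the equality of laws. Almost every real point lies in $I$ for at most $2\Delta$ values of $u$, so

$$\Big(\frac1{12}-o(1)\Big)\Delta\le\mathbb E\big[\mathbf 1_{Z\text{ cheap}}\,|\Gamma(Z)\cap I|\big]\le\frac{2\Delta}{n-1}\,\mathbb E\big[\mathbf 1_{Z\text{ cheap}}\,|\Gamma(Z)|\big].$$

The lemma follows for large $B$. □

*Proof of Theorem 3.* Apply Lemma E with $\rho=B^{22i}$, for $0\le i<\lfloor\log n/(22\log B)\rfloor$. These ranges of lengths are disjoint, and $|\Gamma(Z)|$ is at most the total length of the edges in its range. Therefore

$$2\alpha n\ge\mathbb E\big[\mathbf 1_{Z\text{ cheap}}\,\mathrm{cost}(Z)\big]\ge\frac n{25}\left\lfloor\frac{\log n}{22\log B}\right\rfloor.$$

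Since $n=s$ and $\log n/\log B$ is large, this gives $\alpha\ge c\log s/\log B$. □
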